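# The Worst Case of Triangular Substitution for Sparse Hessian Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse Hessian matrix can be recovered from gradient differences either directly or by triangular substitution. Coleman and Moré conjectured that the best triangular substitution method never needs more differences than the best direct method based on a partition of the columns. We ask how many more it can need, and determine the answer to within a constant factor. If a direct method based on a partition uses $k$ differences, then some triangular substitution method uses $O(k^3/\log k)$, and there are sparsity structures which require this order. The upper bound holds for every graph of acyclic chromatic number $k$. If the smallest-last ordering is prescribed, the worst case is of order $k^3$, and it occurs even on structures for which another ordering needs only $k$ differences. We also prove that the largest triangular chromatic number of a graph of maximum degree $\Delta$ is of order $\Delta^2/\log\Delta$.

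## 1. Introduction

A difference of two gradients approximates the product of the Hessian matrix with a vector. Since gradients are expensive, one would like to recover a symmetric matrix $A$ of known sparsity structure from few products $Ad$. Powell and Toint [1979] proposed two ways of doing so, each of which divides the columns into groups and spends one product on each group. A direct method reads every element from a single component of a product. A triangular substitution method permutes the matrix and then solves for the rows of its lower triangular part, from the last to the first.

Coleman and Moré [1982] expressed both methods as colorings of the adjacency graph $G$ of $A$. The least number of groups is the symmetric chromatic number $\chi_\sigma(G)$ for a direct method, and the triangular chromatic number $\chi_\tau(G)$ for a triangular substitution method. Substitution may magnify errors, and one accepts this risk in order to save gradients. Their experiments led them to conjecture that $\chi_\tau\le\chi_\sigma$, and they asked whether $\chi_\sigma<2\chi_\tau$.

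Examples found for other purposes show that neither inequality holds in general. Symmetric colorings are now called star colorings, and results of Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004] imply that the largest value of $\chi_\sigma$ when $\chi_\tau\le k$ is of order $k^2$. In the other direction, Mohar and Špacapan [2008] exhibit a graph with minimum degree 4 and $\chi_\sigma=4$, and Shalu and Antony [2022] construct $2p$-regular graphs with $\chi_\sigma=p+2$. Since $\chi_\tau$ exceeds the minimum degree, these graphs violate the conjecture, though the loss they certify is less than a factor of 2.

It thus remains conceivable that triangular substitution is always within a constant factor of direct determination. We consider the following question: If a matrix can be determined directly from $k$ groups, how many groups may the best triangular substitution method require? We prove that

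$$\max\{\chi_\tau(G):\chi_\sigma(G)\le k\}=\Theta\!\left(\frac{k^3}{\log k}\right).\tag{1.1}$$

Coleman and Cai [1986] showed that general substitution methods based on a partition correspond to acyclic colorings; see also the survey of Gebremedhin, Manne, and Pothen [2005]. We prove (1.1) with the acyclic chromatic number $\chi_a$ in place of $\chi_\sigma$ as well. It therefore also gives the price of requiring that a substitution proceed row by row. We know of no earlier bound on $\chi_\tau$ in terms of either parameter.

The same arguments settle the dependence on the maximum degree $\Delta$. Alon, McDiarmid, and Reed [1991] proved that $\chi_a=O(\Delta^{4/3})$, and Fertin, Raspaud, and Reed [2004] proved that $\chi_\sigma=O(\Delta^{3/2})$. For triangular colorings the results of Coleman and Moré give $\chi_\tau\le\Delta^2+1$. We show that

$$\max\{\chi_\tau(G):G\text{ has maximum degree at most }\Delta\}=\Theta\!\left(\frac{\Delta^2}{\log\Delta}\right).\tag{1.2}$$

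Section 2 contains the definitions. Section 3 treats the smallest-last ordering, which is used by both Powell and Toint and Coleman and Moré. This ordering always admits a triangular coloring with $4\chi_a^3$ colors, but it may require a constant multiple of $\chi_\tau^3$ colors.

The lower bounds in (1.1) and (1.2) are established in Section 4, by a construction for which every ordering is bad.

The upper bounds occupy Sections 5 and 6. In view of Section 3, the logarithmic factor in (1.1) cannot be gained by coloring more skillfully with the usual ordering. We therefore construct the ordering and the coloring together. The main theorems are assembled in Section 7, and Section 8 contains some remarks on their scope.

## 2. Three Coloring Problems.

All graphs are finite, and a *coloring* gives different colors to adjacent vertices. We write $[q]=\{1,\dots,q\}$, and $\log$ denotes the logarithm to base 2.

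**Definition.** A coloring is *symmetric* if no path with four vertices is 2-colored, and *acyclic* if no cycle is 2-colored. It is *triangular* for an ordering $\prec$ of the vertices if, for each vertex $w$, the neighbors of $w$ which precede $w$ have distinct colors. The least numbers of colors are $\chi_\sigma(G)$, $\chi_a(G)$, and $\chi(G,\prec)$, respectively. The minimum of $\chi(G,\prec)$ over all orderings is $\chi_\tau(G)$.

A 2-colored cycle contains a path with four vertices, and its last vertex has two earlier neighbors of one color. Hence

$$\chi_a(G)\le\min\{\chi_\sigma(G),\chi_\tau(G)\}.\tag{2.1}$$

We shall recognize symmetric colorings by a simple test. Suppose that, of any two color classes, one has the property that each of its vertices has at most one neighbor in the other. Then the coloring is symmetric, because the two inner vertices of a 2-colored path with four vertices would violate the property for both classes.

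The upper bounds start from the following standard orientation (see Albertson et al. [2004]). For an arc $u\to w$ of a directed graph, we call $w$ a *parent* of $u$, and $u$ a *child* of $w$.

**Lemma 2.1.** Let $\phi$ be an acyclic $k$-coloring of $G$. The edges can be directed so that each vertex has at most one parent of each color. In particular, each vertex has at most $k-1$ parents, and of any two neighbors of $w$ with the same color, at least one is a child of $w$.

**Proof:** Each edge belongs to exactly one of the forests induced by two color classes. Choose a root in every tree of each forest, and direct the edges toward the roots. ∎

## 3. The Smallest-Last Ordering.

A *smallest-last ordering* is obtained by repeatedly deleting a vertex of least degree in the remaining graph, and listing the vertices in the reverse order of deletion. This ordering minimizes the largest number of nonzeroes in a row of the lower triangular part. We now determine its worst case with respect to the number of groups.

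**Theorem 3.1.** If $\prec$ is a smallest-last ordering of $G$, then $\chi(G,\prec)\le4\chi_a(G)^3$.

**Proof:** Let $\phi$ be an acyclic coloring with $k=\chi_a(G)$ colors, and direct the edges as in Lemma 2.1. Every subgraph has average degree at most $2(k-1)$. Thus no vertex has more than $2(k-1)$ earlier neighbors.

Form a graph $F$ by joining $u$ and $v$ if $\phi(u)=\phi(v)$ and both precede a common neighbor $w$. One of them, say $u$, is a child of $w$; charge the edge to $u$. A vertex has at most $k-1$ parents, so it is charged with at most $2(k-1)^2$ edges. Every subgraph of $F$ therefore has a vertex of degree at most $4(k-1)^2$, and $F$ has a coloring $\psi$ with at most $4k^2$ colors. The pair $(\phi,\psi)$ is triangular for $\prec$. ∎

By (2.1), the bound of Theorem 3.1 is at most $4\chi_\tau(G)^3$. Even this weaker bound has the correct order.

**Theorem 3.2.** For each prime power $q$ there is a bipartite graph $G$ with $\chi_\sigma(G)\le3q+3$ and $\chi_\tau(G)\le3q+3$, such that $\chi(G,\prec)\ge q^3$ for every smallest-last ordering $\prec$.

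**Proof:** Take $q$ disjoint affine planes of order $q$. Their $q^3$ points form one side of $G$. The other side has three kinds of vertices. Each *line* is adjacent to its $q$ points. Each pair of points in different planes has a *link*, adjacent to just these two points. Finally, there are $q+1$ *hubs*, each adjacent to all points.

Color the points by their plane and the lines by their direction. Give each hub its own color, and give all links one further color. This uses $3q+3$ colors. A point has one neighbor in each hub color and each direction, and a link has at most one neighbor in each plane. The coloring is therefore symmetric. It is also triangular for any ordering which lists the hubs, the lines, the points, and the links, in this order.

Now consider the smallest-last deletions. Until a point or a hub is deleted, all points and hubs have degree at least $q+1$, while the lines and links have degree at most $q$. Hence all lines and links are deleted first. Any two points then precede a common neighbor, so the points receive $q^3$ distinct colors. ∎

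## 4. Graphs for Which Every Ordering Is Bad.

The difficulty in Theorem 3.2 disappears when the lines are placed before the points. To prevent this, we let every vertex play both roles in a cyclic arrangement. We also replace the planes by random incidence structures, which are analyzed by a union bound over colorings, as in Alon, McDiarmid, and Reed [1991].

Let $q$ be a large multiple of 4, and set $\lambda=\lceil10^4\ln q\rceil$. The graph $G_0$ has vertex set $\mathbb Z_4\times[q]^3$. For $i\in\mathbb Z_4$ and $a\in[q]$ define

$$C(i,a)=\{(i,a,x,y):x,y\in[q]\},\qquad R(i,a)=\{(i+1,b,a,y):b,y\in[q]\}.$$

We call the sets $C(i,a)$ *classes*. For each $u\in C(i,a)$ and each $b\in[q]$, choose $y\in[q]$ uniformly and independently, and join $u$ to $(i+1,b,a,y)$.

The parity of $i$ shows that $G_0$ is bipartite. Each vertex of $C(i,a)$ has exactly one neighbor in $C(i+1,b)$, so the classes form a symmetric coloring with $4q$ colors.

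**Lemma 4.1.** For large $q$, the choices can be made so that $G_0$ has maximum degree at most $3q$ and the following holds for all $i$ and $a$. Given $T\subset R(i,a)$ with $|T|\ge q^2/16$, and $g=\lceil q^2/(32\lambda)\rceil$ disjoint $\lambda$-element subsets of $C(i,a)$, some vertex of $T$ has two neighbors in one of the subsets.

**Proof:** The degree of a vertex is $q$ plus a binomial variable of mean $q$. By the Chernoff bound, the probability that some degree exceeds $3q$ is at most $4q^3e^{-q/3}$.

Fix $i$, $a$, $T$, and the subsets, and let $T_b=T\cap C(i+1,b)$. For one subset $I$ and one value $b$, the members of $I$ make independent choices among $q$ vertices. Consider the event that a specified pair chooses the same vertex of $T_b$, and that there is no other coincidence. For large $q$ we have $\lambda^2\le q$, so its probability is

$$\frac{|T_b|}{q^2}\prod_{m=1}^{\lambda-2}\Big(1-\frac mq\Big)\ge\frac{|T_b|}{2q^2}.$$

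These events are disjoint for different pairs in $I$, and the choices for different $(I,b)$ are independent. Thus the probability that no vertex of $T$ has two neighbors in any of the subsets is at most

$$\exp\Big(-g\binom\lambda2\frac{|T|}{2q^2}\Big)\le\exp\Big(-\frac{q^2(\lambda-1)}{2048}\Big)\le q^{-4q^2}.$$

There are at most $4q\,2^{q^2}(g+1)^{q^2}\le q^{3q^2}$ ways to choose $i$, $a$, $T$, and the subsets. The total probability of failure tends to zero. ∎

Fix such a graph $G_0$. Given an ordering of its vertices, call $C(i,a)$ *early* if at least $q^2/16$ vertices of $R(i,a)$ come after all of the first $q^2/16$ vertices of $C(i,a)$.

**Lemma 4.2.** For every ordering there is an $i$ such that $C(i,a)$ is early for at least $q/8$ values of $a$.

**Proof:** Let $\theta(i,a)$ be the position in the ordering of the $(q^2/16)$-th vertex of $C(i,a)$. For $i\in\mathbb Z_4$ choose $a_i,y_i\in[q]$ uniformly and independently, and set

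$$w_i=(i+1,a_{i+1},a_i,y_i).$$

Given $a_{i+1}$, the vertex $w_i$ is uniform in $C(i+1,a_{i+1})$. Hence, with probability at least $3/4$, the position of $w_i$ exceeds $\theta(i+1,a_{i+1})$ for all four values of $i$.

The numbers $\theta(i,a_i)$ cannot decrease all the way around the cycle, so there is always an $i$ with $\theta(i,a_i)\le\theta(i+1,a_{i+1})$. Consequently there is a fixed $i$ for which the position of $w_i$ exceeds $\theta(i,a_i)$ with probability at least $3/16$.

Given $a_i$, the vertex $w_i$ is uniform in $R(i,a_i)$. If a fraction $f$ of the classes $C(i,a)$ are early, the last probability is thus at most $f+1/16$. Hence $f\ge1/8$. ∎

To keep different classes from sharing colors, we borrow the device used by Coleman and Moré [1982, Theorem 7.2]. For each pair $u\in C(i,a)$, $v\in C(i,a')$ with $a\ne a'$, add $q^3$ new vertices adjacent only to $u$ and $v$. Call the resulting graph $G_1$.

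**Theorem 4.3.** For every sufficiently large multiple $q$ of 4, the graphs $G_0$ and $G_1$ are bipartite, $G_0$ has maximum degree at most $3q$, and

$$\chi_\sigma(G_0)\le4q,\qquad\chi_\tau(G_0)\ge\frac{q^2}{32\lambda},\qquad\chi_\sigma(G_1)\le4q+1,\qquad\chi_\tau(G_1)\ge\frac{q^3}{256\lambda}.$$

**Proof:** The two neighbors of a new vertex lie on the same side of $G_0$, so $G_1$ is bipartite. They lie in different classes, so one additional color for all new vertices extends the symmetric coloring.

We claim that a triangular coloring of $G_0$ uses more than $q^2/(32\lambda)$ colors on each early class. Suppose that it does not. Cut the first $q^2/16$ vertices of the class into as many monochromatic $\lambda$-element sets as possible. Fewer than $\lambda$ vertices of each color are left over, and thus fewer than $q^2/32$ in all. We obtain at least $g$ sets. Apply Lemma 4.1, with $T$ the set of vertices of $R(i,a)$ which follow these first $q^2/16$ vertices. Some vertex then has two earlier neighbors of one color, a contradiction. The claim and Lemma 4.2 give the bound on $\chi_\tau(G_0)$.

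Next consider a triangular coloring of $G_1$, which we may assume has fewer than $q^3$ colors. Suppose that $u\in C(i,a)$ and $v\in C(i,a')$ have the same color, where $a\ne a'$ and $u\prec v$. Then their $q^3$ new common neighbors all precede $v$, and so have distinct colors. This is impossible. Hence, for each $i$, the classes $C(i,a)$ use disjoint sets of colors.

The restriction of the coloring to $G_0$ is triangular. By Lemma 4.2 and the claim, it uses at least $(q/8)\cdot q^2/(32\lambda)$ colors. ∎

## 5. An Ordering Problem for Directed Graphs.

Both upper bounds are consequences of the following result. The directed graph has no loops or repeated arcs, but may contain both $u\to w$ and $w\to u$. The number of children of a vertex is not restricted.

**Theorem 5.1.** There is a constant $K$ with the following property. If each vertex of a directed graph has at most $k$ parents, where $k\ge2$, then there is an ordering of the vertices and a mapping $\psi$ with at most $Kk^2/\log k$ values such that

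a) $\psi(u)\ne\psi(w)$ whenever $u\to w$;

b) $\psi(u)\ne\psi(v)$ whenever $u$ and $v$ are distinct children of $w$ and both precede $w$.

The logarithm has the same origin as in the sequential coloring of a random graph (Grimmett and McDiarmid [1975]). In a random ordering, a conflict between two children vanishes if their parent happens to be early. Two obstacles must be overcome: a vertex may have arbitrarily many children, and its position affects many conflicts at once. In this section we assign levels, which deal with the first obstacle, and construct a partition, which deals with the second. The proof is completed in Section 6.

Increasing $k$ by a bounded factor only changes $K$. We may therefore assume that

$$k=t^{20},\qquad t=2^h,$$

where the integer $h$ exceeds a suitable absolute constant. All estimates below are for such $h$.

The levels come from a discounted count of walks, as in Katz [1953]. Let $N_m(w)$ be the number of directed walks of length $m$ which end at $w$. If there are $n$ vertices then $N_m(w)\le nk^m$, so

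$$p(w)=\sum_{m\ge0}\frac{N_m(w)}{(2k)^m}=1+\frac1{2k}\sum_{v\to w}p(v)$$

is finite. Define the *level* $\ell(w)=\lfloor\log p(w)\rfloor$, and put $r(v,w)=2^{\ell(v)-\ell(w)}$. Since $r(v,w)\le2p(v)/p(w)$,

$$\sum_{v\to w}r(v,w)\le4k\qquad\text{for every }w.\tag{5.1}$$

The *layer* of $v$ is $s(v)=\lfloor\ell(v)/(8h)\rfloor$. A child $v$ of $w$ is *low* if $\ell(v)<\ell(w)-h$, *high* if $s(v)\ge s(w)+2$, and *ordinary* otherwise. A high child has $r(v,w)>t^8$, and an ordinary child has $r(v,w)\ge1/t$. By (5.1), $w$ has at most $4t^{12}$ high children and at most $4t^{21}$ ordinary children. The ordinary children lie in the layers $s(w)-1$, $s(w)$, and $s(w)+1$.

Two distinct vertices form a *hard pair* if they are joined by an arc, or if they have a common parent of which at least one of them is a high child. For any $u$,

$$\#\{v:s(v)\ge s(u),\ \{u,v\}\text{ is hard}\}\le k+4kt^8+4kt^{12}\le5t^{32}.\tag{5.2}$$

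The first term counts the parents of $u$. The second counts its children with $s(v)\ge s(u)$, for which $r(v,u)>t^{-8}$. In the remaining case the inequality $s(v)\ge s(u)$ forces $v$ to be a high child of a parent of $u$, which gives the third term.

For distinct $u$ and $v$ in the same layer, let $W(u,v)$ be the set of vertices of which both are ordinary children. Call $u$ and $v$ *siblings* if this set is not empty, and in that case define

$$\omega(u,v)=\min\Big\{h,\sum_{w\in W(u,v)}r(v,w)\Big\}.$$

Each vertex $u$ has at most $4t^{41}$ siblings, and by (5.1),

$$\frac1t\le\omega(u,v)\le h,\qquad\sum_v\omega(u,v)\le4k^2=4t^{40}.\tag{5.3}$$

We need the local lemma of Erdős and Lovász [1975]; see Alon and Spencer [2000, Chapter 5]. Consider finitely many events $E$, each determined by a nonempty set $S_E$ of independent random variables. The lemma states that all the events can be avoided if there are numbers $x_E\in[0,1)$ with

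$$P(E)\le x_E\prod(1-x_F),$$

where the product is over the other events $F$ which share a variable with $E$. In its symmetric form, the lemma applies if each event has probability at most $\varepsilon$, shares variables with at most $d$ others, and $e\varepsilon(d+1)\le1$. It also applies if

$$\sum_{E:\,X\in S_E}2^{|S_E|}P(E)\le\frac12\qquad\text{for each variable }X.\tag{5.4}$$

Indeed, with $x_E=2^{|S_E|}P(E)$, the events which involve any one variable have $\prod(1-x_F)\ge1/2$. The full product is therefore at least $2^{-|S_E|}$.

We now give each vertex a label $(i(v),j(v))\in[t^{33}]\times[t^5]$. A *block* consists of the vertices in one layer with a given value of $i$. A *cell* consists of the vertices in one block with a given value of $j$. Property b) below, and its proof, follow the frugal colorings of Hind, Molloy, and Reed [1997].

**Lemma 5.2.** The labels can be chosen so that

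a) $i(u)\ne i(v)$ for each hard pair;

b) no vertex has three ordinary children in one block;

c) for each vertex $u$ and each cell $Z$ in the block of $u$, the sum of $\omega(u,v)$ over the siblings $v$ of $u$ in $Z$ is at most $200t^2$.

**Proof:** Label the layers in decreasing order. For $u$ in the current layer, exclude the values $i(v)$ of the labeled vertices which form a hard pair with $u$. By (5.2), at most half of the values are excluded. Choose the label of $u$ uniformly from those which remain, independently for the different vertices of the layer. A specified value of $i(u)$ has probability at most $2t^{-33}$, and a specified label has probability at most $2t^{-38}$.

We verify (5.4), with the labels as variables, for three kinds of events within the layer.

The first kind is that a hard pair has equal values of $i$. At any vertex these events contribute at most

$$5t^{32}\cdot4\cdot2t^{-33}=40/t.$$

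The second kind is that three ordinary children of one vertex have equal values of $i$. These contribute at most

$$k(4t^{21})^2\cdot8\cdot(2t^{-33})^2=512/t^4.$$

For the third kind, let $Y_{u,a}$ be the set of siblings $v$ of $u$ with $2^{a-1}<\omega(u,v)\le2^a$, where $a$ is an integer and $-h\le a\le\lceil\log h\rceil$. Set

$$m=m_{u,a}=t+\lceil24\,|Y_{u,a}|\,t^{-38}\rceil.$$

For each $m$-element subset of $Y_{u,a}$, take the event that it lies within one cell of the block of $u$. This event involves $m+1$ labels and has probability at most $t^5(2t^{-38})^m$. For fixed $u$ and $a$ the total contribution is at most

$$\binom{|Y_{u,a}|}{m}2^{m+1}t^5(2t^{-38})^m\le2t^5\Big(\frac{4e\,|Y_{u,a}|\,t^{-38}}m\Big)^m\le2t^5\,2^{-t}.$$

A given vertex is involved only if it is $u$ or a sibling of $u$, and hence for at most $3h(4t^{41}+1)$ pairs $(u,a)$.

All three contributions tend to zero as $h$ grows, so the events can be avoided. This gives a) and b). By (5.3), the sum in c) is at most

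$$\sum_a2^a(m_{u,a}-1)\le t\sum_a2^a+24t^{-38}\sum_a2^a|Y_{u,a}|\le4ht+192t^2\le200t^2.\qquad∎$$

Fix these labels, and set $D=200t^3$. Since $\omega\ge1/t$, a vertex has at most $D$ siblings in any one cell of its block.

## 6. A Random Ordering.

Divide each cell into $D+1$ numbered *rounds* so that siblings are in different rounds. This is possible by sequential coloring, and the rounds are fixed from now on.

Let $X_v$ be independent random variables with values in $\{0,\dots,h\}$ such that

$$P(X_v\ge a)=2^{-a},\qquad0\le a\le h.$$

Define the *height* $\eta(v)=\ell(v)+X_v$, and order the vertices by decreasing height, breaking ties arbitrarily. A low child always comes after its parent, because $\eta(v)\le\ell(v)+h<\ell(w)\le\eta(w)$.

A sibling $v$ of $u$ *obstructs* $u$ if it lies in an earlier round of the same cell, and $\eta(w)\le\eta(v)$ for some $w\in W(u,v)$. Set $M=\lceil2000t^2/h\rceil$.

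**Algorithm.** In each cell, take the rounds in increasing order. Give each vertex $u$ the least color in $[M]$ which is not held by a vertex obstructing $u$. If there is no such color, leave $u$ uncolored and call it *deferred*.

**Lemma 6.1.** Each vertex is deferred with probability at most $e^{-t/h}$.

**Proof:** Let $N$ be the set of siblings of $u$ in earlier rounds of its cell $Z$, and let $W$ be the union of the sets $W(u,v)$ for $v\in N$. By Lemma 5.2 b), the only ordinary children of $w\in W(u,v)$ in the block are $u$ and $v$. Thus the sets $W(u,v)$ are pairwise disjoint, and $W$ is disjoint from $W(v',v'')$ whenever $v'$ and $v''$ lie in earlier rounds of $Z$. By Lemma 5.2 a), $W$ is also disjoint from $Z$. It follows that the outcome of the earlier rounds of $Z$ is determined by the variables $X_z$ with $z\notin W$.

For $v\in N$ and $w\in W(u,v)$ put

$$y_w=\max\{0,\eta(v)-\ell(w)+1\},\qquad c_v=\min\Big\{h,\sum_{w\in W(u,v)}y_w\Big\}.$$

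Note that $\eta(w)>\eta(v)$ if and only if $X_w\ge y_w$.

We first bound $\sum c_v$. The inequality $P(X_v\ge a)\le2^{-a}$ holds for all integers $a$, so $P(y_w\ge a)\le2^{1-a}r(v,w)$ for $a\ge1$. Hence $\mathbb E\,y_w\le2r(v,w)$ and $\mathbb E\,c_v\le2\omega(u,v)$. Lemma 5.2 c) gives $\sum\mathbb E\,c_v\le400t^2$.

Each $c_v$ lies in $[0,h]$ and depends only on $X_v$. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E\,2^{c_v/h}\le\exp(\mathbb E\,c_v/h)$. Independence and Markov's inequality yield

$$P\Big(\sum_{v\in N}c_v>1000t^2\Big)\le e^{400t^2/h}\,2^{-1000t^2/h}\le e^{-t^2/h}.\tag{6.1}$$

Now condition on all $X_z$ with $z\notin W$. This fixes the numbers $c_v$ and the colors held in $N$. Suppose that $\sum c_v\le1000t^2$. If $c_v<h$, then $v$ fails to obstruct $u$ with conditional probability exactly $2^{-c_v}$. These events are independent because the sets $W(u,v)$ are disjoint.

Let the *load* of a color be the sum of $c_v$ over the vertices of $N$ which hold it. At most $1000t^2/h$ colors have load $h$ or more, so at least $1000t^2/h$ colors have load less than $h$. Each of the latter is available to $u$ with conditional probability at least $2^{-h}=1/t$, independently of the others. The conditional probability that $u$ is deferred is therefore at most $e^{-1000t/h}$. Adding the bound (6.1) proves the lemma. ∎

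The fate of a vertex may depend on so many variables that the local lemma cannot be applied to these events directly. Instead we tolerate a few deferred vertices, and use the independence of the cells within a block.

**Lemma 6.2.** The values $X_v$ can be chosen so that every vertex has fewer than $t^3D$ deferred siblings in its block.

**Proof:** Let $B_u$ be the event that at least $t^3$ cells in the block of $u$ contain a deferred sibling of $u$. Since each of these cells contains at most $D$ siblings of $u$, it suffices to avoid all the events $B_u$.

The outcome of the algorithm in a cell $Z$ is determined by the variables $X_z$ for which $z\in Z$ or $z$ has two ordinary children in $Z$. A vertex of the second kind lies outside the block, by Lemma 5.2 a). It cannot be of the second kind for two cells of the block, by Lemma 5.2 b). Different cells of one block thus depend on disjoint sets of variables. Summing over the choices of $t^3$ siblings in distinct cells, and using Lemma 6.1, we obtain

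$$P(B_u)\le\big(4t^{41}e^{-t/h}\big)^{t^3}\le e^{-t^4/(2h)}.\tag{6.2}$$

Measure distances in the undirected graph which joins each vertex to its ordinary children. Its maximum degree is at most $k+4t^{21}\le5t^{21}$, and siblings are at distance at most 2. By induction on $m$, the outcome for a vertex in round $m$ is determined by the variables within distance $2m$ of it. Hence $B_u$ is determined by the variables within distance $2D+4$ of $u$. The number of events with which it shares a variable is at most

$$(5t^{21})^{4D+9}=e^{O(ht^3)}.$$

Since $t=2^h$, the exponent $t^4/(2h)$ in (6.2) grows faster than $ht^3$. The symmetric form of the local lemma completes the proof. ∎

**Proof of Theorem 5.1:** Choose the values $X_v$ as in Lemma 6.2. In each block, color the deferred vertices sequentially with $t^3D=200t^6$ *reserve* colors, so that siblings receive different colors. Define

$$\psi(v)=\begin{cases}\big(s(v)\bmod3,\ i(v),\ j(v),\ \text{color of }v\big)&\text{if }v\text{ is not deferred},\\[2pt]\big(s(v)\bmod3,\ i(v),\ 0,\ \text{reserve color of }v\big)&\text{if }v\text{ is deferred}.\end{cases}$$

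The number of values is at most

$$3t^{33}\big(t^5M+200t^6\big)=O(t^{40}/h)=O(k^2/\log k).$$

Property a) follows from Lemma 5.2 a). For b), suppose that $u$ and $v$ are distinct children of $w$, that both precede $w$, and that $\psi(u)=\psi(v)$. Neither is low, since both precede $w$. Neither is high, since $i(u)=i(v)$. They are thus ordinary children, and their layers differ by at most 2. The layers are congruent modulo 3, so they are equal.

Hence $u$ and $v$ are siblings in one block, and $w\in W(u,v)$. They cannot both be deferred, because their reserve colors would differ. As $\psi(u)=\psi(v)$, neither is deferred and they lie in the same cell. Say that $v$ is in the earlier round. Since $v$ precedes $w$, we have $\eta(w)\le\eta(v)$. Thus $v$ obstructs $u$, and their colors differ. This contradiction proves b). ∎

## 7. The Largest Triangular Chromatic Number.

We can now prove (1.1) and (1.2).

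**Theorem 7.1.** There are positive constants $c$ and $C$ such that, for every integer $k\ge2$,

$$c\,\frac{k^3}{\log k}\le\max_{\chi_\sigma(G)\le k}\chi_\tau(G)\le\max_{\chi_a(G)\le k}\chi_\tau(G)\le C\,\frac{k^3}{\log k}.$$

The lower bound holds even if $G$ is required to be bipartite.

**Proof:** For large $k$, the first inequality follows from Theorem 4.3 on taking $G_1$, with $q$ the largest multiple of 4 such that $4q+1\le k$. The remaining values of $k$ are covered by decreasing $c$. The second inequality follows from (2.1).

For the third, let $\phi$ be an acyclic $k$-coloring of $G$, and direct the edges as in Lemma 2.1. Whenever $u\to w\to v$ in this orientation and $\phi(u)=\phi(v)$, add the arc $u\to v$. Each original parent of $u$ gives at most one new arc from $u$, so no vertex has more than $2k$ parents. Theorem 5.1 supplies an ordering and a mapping $\psi$ with $O(k^2/\log k)$ values.

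The pair $(\phi,\psi)$ is a coloring of $G$ with $O(k^3/\log k)$ colors. Let $u$ and $v$ be distinct earlier neighbors of $w$ with $\phi(u)=\phi(v)$. By Lemma 2.1 we may assume that $u\to w$ in the original orientation. If also $v\to w$, then $\psi(u)\ne\psi(v)$ by Theorem 5.1 b). If $w\to v$, then $u\to v$ is one of the added arcs, and $\psi(u)\ne\psi(v)$ by Theorem 5.1 a). The coloring is therefore triangular. ∎

**Theorem 7.2.** There are positive constants $c$ and $C$ such that, for every integer $\Delta\ge2$, the largest triangular chromatic number of a graph of maximum degree at most $\Delta$ lies between $c\Delta^2/\log\Delta$ and $C\Delta^2/\log\Delta$.

**Proof:** Replace each edge by two opposite arcs, and apply Theorem 5.1 with $k=\Delta$. Every neighbor of a vertex is one of its children, so $\psi$ is a triangular coloring. For large $\Delta$ the lower bound is given by the graph $G_0$ of Theorem 4.3, with $q$ the largest multiple of 4 such that $3q\le\Delta$. The remaining values of $\Delta$ are covered by decreasing $c$. ∎

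## 8. Concluding Remarks.

The worst-case comparison between the two methods of Powell and Toint is now known, up to constant factors, in both directions. Albertson et al. [2004] prove that $\chi_\sigma\le\chi_a(2\chi_a-1)$. They also construct graphs of treewidth $k-1$ with $\chi_\sigma=k(k+1)/2$, and such graphs have $\chi_\tau\le k$, as one sees by coloring a $(k-1)$-tree containing the graph in the order of its construction. Passing from triangular substitution to a direct method may thus raise the number of groups from $k$ to order $k^2$. By Theorem 7.1, the opposite passage may raise it to order $k^3/\log k$. In this sense the method which was designed to save gradients has the poorer guarantee.

The loss does not require dense rows. The matrices with adjacency graph $G_0$ have at most $3q+1$ nonzeroes in a row and can be determined directly from $4q$ products. Every triangular substitution method for them needs at least a constant multiple of $q^2/\log q$.

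These are asymptotic statements with very large constants, and they do not conflict with the good performance of triangular substitution on the test problems of Coleman and Moré. The loss in Theorem 3.2, however, is explicit and appears early. With $q=3$ the smallest-last ordering requires at least 27 groups, while another ordering requires at most 12.

Two questions remain. The graphs of Section 4 are random, and we have no explicit construction which attains the lower bound of Theorem 7.1. Also, the proof of Theorem 3.1 converts an acyclic coloring into a triangular coloring in polynomial time, whereas we have proved Theorem 5.1 only as an existence result. It would be interesting to find a practical ordering rule which gains the logarithmic factor.
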